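# Exact Tempering of Lévy Processes without Positive Jumps by Recursive Rejection Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that tempered stable distributions with $\alpha\in[1,2)$ can be simulated exactly, at finite expected cost, by accepting, rejecting, and adding stable random variables, even though the density ratio is unbounded. More generally, consider algorithms that draw segments of a Lévy process, see only their increments, and splice some of them together. We prove that such an algorithm can produce a path of an Esscher transform with positive parameter, using a finite expected number of draws, if and only if the process has no positive jumps. In that case, our method is optimal among these algorithms up to a factor of 12.

## 1 Introduction

A fully left-skewed tempered stable (TS) distribution is obtained by multiplying a fully left-skewed $\alpha$-stable density by $e^{x/\ell}$ and normalizing. When $\alpha<1$, the stable law lives on the negative half-line, so one can draw a stable variable $X$ and keep it with probability $e^{X/\ell}$. This method is due to Brix (1999). It was accelerated by Hofert (2011), and Devroye (2009) gave a different method with uniformly bounded cost. When $\alpha\ge1$, the weight is unbounded on the support. Baeumer and Meerschaert (2010) truncate it, which gives an approximate method; see Kawai and Masuda (2011) for others. Grabchak (2026) observes that Brix's algorithm has no counterpart in this range. He obtains an exact method by bounding an integral representation of the stable density and adding half normal proposals.

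Brix's algorithm never looks at a density. It treats the stable generator as a black box, and so it applies to the negative of any subordinator. In this paper, we ask whether this feature is really lost in the infinite variation case. Can a Lévy process be tempered exactly using only draws of its own increments, and if so, which processes allow it?

Returning one of the draws cannot work. If a rule selects one of $N$ draws, the density of its output is at most $\mathrm E[N]$ times that of a draw, so $\mathrm E[N]=\infty$ whenever the weight is unbounded. We show that returning a *sum* of draws does work. Our starting point is to join two devices that appear separately in Grabchak (2026): a second proposal to cover the right tail, and the decomposition of a strongly tempered variable into a sum of weakly tempered ones. Our second proposal is the same process, tilted twice as strongly. It is a sum of four pieces, and each piece poses a problem no harder than the original one. The algorithm therefore calls itself, and it does so rarely enough to stop.

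The method applies to every Lévy process without positive jumps whose increments can be simulated and whose Laplace exponent is known. We prove that its cost is of the best possible order among algorithms that splice draws. We also prove that, if there are any positive jumps, no algorithm that sees only increments can splice together an exact path at finite expected cost. Thus, the dividing line is the sign of the jumps and not the variation of the paths.

We are not aware of an earlier exact method of this kind for processes of infinite variation. Reweighting a finite sample gives only an approximation, and typically needs a sample size that is exponential in the relative entropy (Chatterjee and Diaconis, 2018; see Iyer et al., 2026, for exponential tilts). The cost of our method is linear in the relative entropy. Recursion is a standard tool in perfect simulation, see Huber (2017), and it is used to tilt Gaussian measures in the recent preprint arXiv:2612.35381.

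Section 2 contains the main results. In Section 3, we specialize them to TS distributions, and in Section 4 we compare costs with those in Grabchak (2026). Section 5 gives a refinement that needs only bounds on the Laplace exponent. Section 6 concludes with extensions and open problems.

Throughout, $U(0,1)$ is the uniform distribution on $(0,1)$, $\lceil x\rceil$ is the ceiling of $x$, and $(j)_k=j(j-1)\cdots(j-k+1)$.

## 2 Main Results

Let $L$ be a real-valued Lévy process with Gaussian variance $v\ge0$ and Lévy measure $\nu$, and set $\psi(\theta)=\log \mathrm E[e^{\theta L_1}]$. A *segment* of duration $s$ is a path $\omega$ on $[0,s]$ that starts at $0$, and its *increment* is $\omega(s)$. Let $P_s$ be the law of $(L_u)_{0\le u\le s}$. When $\psi(\theta)<\infty$, the Esscher transform is
$$
Q_{\theta,s}(\mathrm d\omega)=e^{\theta\omega(s)-s\psi(\theta)}P_s(\mathrm d\omega).
$$
It is the law of a Lévy process with Lévy measure $e^{\theta x}\nu(\mathrm dx)$, see Theorem 3.9 in Kyprianou (2014). In particular, concatenating independent segments with laws $Q_{\theta,s}$ and $Q_{\theta,s'}$ gives a segment with law $Q_{\theta,s+s'}$. Fix $\lambda,t>0$ with $\psi(\lambda)<\infty$. Our target is $Q_{\lambda,t}$.

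**Definition 1.** A *splicing algorithm* works as follows. At step $i$, based on auxiliary randomness and the earlier increments, it either stops or chooses a duration $s_i>0$. In the latter case, a fresh segment $\omega_i\sim P_{s_i}$ is drawn, and the algorithm is shown only $X_i=\omega_i(s_i)$. After an almost surely finite number $N$ of draws, it chooses an ordered list $I$ of distinct indices with $\sum_{i\in I}s_i=t$. It is *exact* if the concatenation of $(\omega_i)_{i\in I}$ has law $Q_{\lambda,t}$.

The algorithm may depend on the law of $L$ in any way. If we only want the terminal value $Y=\sum_{i\in I}X_i$, then only the increments need to be generated. Brix's algorithm and Hofert's acceleration of it are splicing algorithms.

If $L$ has no positive jumps, then $\psi$ is finite on $[0,\infty)$ by Theorem 25.17 in Sato (1999). In this case, we set
$$
D(\theta)=\psi(2\theta)-2\psi(\theta)\quad\text{and}\quad \Delta=tD(\lambda).
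$$

**Theorem 1.**

1. *An exact splicing algorithm with $\mathrm E[N]<\infty$ exists if and only if $\nu((0,\infty))=0$.*
2. *If $\nu((0,\infty))=0$, then there is an exact splicing algorithm with $\mathrm E[N]\le4+4e\Delta$, and every exact splicing algorithm has $\mathrm E[N]\ge\max\{1,e\Delta/2\}$.*

The upper bound in the second part is at most 12 times the lower bound. We prove the second part in Section 2.1 and the remaining implication of the first part in Section 2.2.

### 2.1 Results for Processes without Positive Jumps

Assume that $\nu((0,\infty))=0$. Given a constant $A>0$, define a recursive procedure as follows.

> **Algorithm 1.** $\mathrm{Tilt}(\theta,s)$
>
> 1. With probability $A/(1+A)$, **draw** an increment $X$ of $L$ of duration $s$. Otherwise, **set** $X$ to be the sum of four independent calls to $\mathrm{Tilt}(2\theta,s/4)$.
> 2. **set** $R=A^{-1}e^{2\theta X-s\psi(2\theta)}$ and **simulate** $U\sim U(0,1)$.
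> 3. **if** $U\le 2\sqrt R/(1+R)$ **return** $X$, **else goto** Step 1.

The same $A$ is used in all calls. Whenever increments are added, the corresponding segments are understood to be concatenated.

**Theorem 2.** *Assume that $L$ has no positive jumps, and take $A=16e^{\Delta}$. Then $\mathrm{Tilt}(\lambda,t)$ is an exact splicing algorithm. With $\epsilon=1/(1+A)$, it satisfies*
$$
\mathrm E[N]\le4e^{\Delta}\quad\text{and}\quad \mathrm E\left[(1+\epsilon/5)^N\right]\le6/5 .
$$

**Remark 1.** The quantity $e^\Delta$ is the second moment of $\mathrm dQ_{\lambda,t}/\mathrm dP_t$ under $P_t$. Ordinary rejection sampling pays the supremum of this ratio, while Algorithm 1 pays at most four times its second moment.

The proof rests on three lemmas. The first is where the sign of the jumps enters.

**Lemma 1.** *For $\theta>0$, we have*
$$
0\le D(2\theta)\le4D(\theta)\quad\text{and}\quad D(\theta)/2\le\theta\psi'(\theta)-\psi(\theta)\le D(\theta).
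$$

*Proof.* Write $y=e^{\theta x}$, which lies in $(0,1)$ for $x<0$. The Lévy–Khintchine formula gives
$$
D(\theta)=v\theta^2+\int(1-y)^2\,\nu(\mathrm dx),\qquad
\theta\psi'(\theta)-\psi(\theta)=\frac{v\theta^2}2+\int(y\log y-y+1)\,\nu(\mathrm dx).
$$
The first claim follows from $(1-y^2)^2\le4(1-y)^2$. Since $\log y\le y-1$, we have $y\log y-y+1\le(1-y)^2$. Finally, $y\log y-y+1-(1-y)^2/2$ vanishes at $y=1$ and has derivative $\log y+1-y\le0$, so it is nonnegative on $(0,1)$. ∎

It follows that $\Delta$ is within a factor of 2 of $t(\lambda\psi'(\lambda)-\psi(\lambda))$, the relative entropy of $Q_{\lambda,t}$ with respect to $P_t$.

**Lemma 2.** *Fix $0<\theta<\eta$ and $s,A>0$, and set*
$$
w=\frac\theta\eta,\qquad \epsilon=\frac{w}{w+(1-w)A},\qquad G=A^we^{s(w\psi(\eta)-\psi(\theta))}.
$$
*In each of a sequence of independent trials, propose $\omega\sim P_s$ with probability $1-\epsilon$ and $\omega\sim Q_{\eta,s}$ otherwise. Accept with probability*
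$$
\frac{R^w}{1-w+wR},\quad\text{where } R=A^{-1}e^{\eta\omega(s)-s\psi(\eta)}.
$$
*Then each trial succeeds with probability $\epsilon A/(wG)$, and the first accepted segment has law $Q_{\theta,s}$. Up to and including that trial, the expected numbers of proposals from $P_s$ and $Q_{\eta,s}$ are $(1-w)G$ and $wG/A$, respectively.*

*Proof.* By the weighted arithmetic–geometric mean inequality, $R^w\le1-w+wR$, so the acceptance probability is at most 1. Let $\gamma=\epsilon A/w$, so that $1-\epsilon=\gamma(1-w)$. The proposal has density $1-\epsilon+\epsilon AR=\gamma(1-w+wR)$ with respect to $P_s$. Hence, the accepted part has density
$$
\gamma R^w=\frac\gamma G\,e^{\theta\omega(s)-s\psi(\theta)}.
$$
This identifies the success probability and the law of the output. The expected number of trials is $G/\gamma$, and Wald's identity gives the rest. ∎

The next lemma is a quantitative version of the principle in Huber (2017) that a recursion is correct if it is locally correct and terminates.

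**Lemma 3.** *Let $\mathcal A_0,\mathcal A_1,\dots$ be randomized procedures, where $\mathcal A_k$ may make draws and may call $\mathcal A_{k+1}$, each call using fresh randomness. Let $\mu_0,\mu_1,\dots$ be probability laws. Assume that, for each $k$, if the calls are answered by independent samples from $\mu_{k+1}$, then $\mathcal A_k$ halts almost surely with output law $\mu_k$, and on average it makes at most $1/2$ calls and at most $B$ draws of its own. Then $\mathcal A_0$ halts almost surely with output law $\mu_0$, and its expected total number of draws is at most $2B$.*

*Proof.* Cut the recursion at depth $n$ by answering each call to $\mathcal A_n$ with an independent sample from $\mu_n$. By backward induction on $k$, every call at depth $k\le n$ then halts almost surely with output law $\mu_k$. The decision to make a call does not depend on the randomness used inside it. Thus, by Wald's identity, the expected number of calls at depth $k\le n$ is at most $2^{-k}$, and the total number $N_n$ of draws satisfies $\mathrm E[N_n]\le2B$.

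Run the cut and uncut procedures with the same randomness. They agree unless a call is made at depth $n$, which has probability at most $2^{-n}$. Letting $n\to\infty$ shows that $\mathcal A_0$ halts almost surely with output law $\mu_0$. Further, $N_n=N$ for all large $n$, so Fatou's lemma gives $\mathrm E[N]\le 2B$. ∎

*Proof of Theorem 2.* A call at depth $k$ has parameters $\theta_k=2^k\lambda$ and $t_k=4^{-k}t$. By Lemma 1, $t_kD(\theta_k)\le\Delta$ for every $k$. Suppose that its own calls are answered by independent samples from $Q_{\theta_{k+1},t_{k+1}}$. Four of these concatenate to a sample from $Q_{2\theta_k,t_k}$, so we are in the setting of Lemma 2 with $w=1/2$ and
$$
G=\sqrt A\,e^{t_kD(\theta_k)/2}\le4e^\Delta .
$$
The output has law $Q_{\theta_k,t_k}$. On average, there are $G/2\le2e^\Delta$ direct draws and $4G/(2A)\le1/2$ recursive calls. Lemma 3 now gives exactness and $\mathrm E[N]\le4e^\Delta$.

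For the second bound, set $z=1+\epsilon/5$ and cut the recursion at depth $n$. Let $T_k$ be the number of trials performed during a call at depth $k$, including those in its descendants, with $T_n=0$. We show by backward induction that $\mathrm E[z^{T_k}]\le6/5$.

Let $T'$ count a single trial at depth $k$ together with all trials in its descendants. Since $\epsilon\le1/17$, the induction hypothesis gives
$$
\mathrm E[z^{T'}]\le z\left(1-\epsilon+\epsilon(6/5)^4\right)\le1+1.3\epsilon .
$$
Let $u_+$ and $u_-$ be the contributions to this expectation from acceptance and rejection. By Lemma 2, $u_+\ge2\epsilon A/G\ge8\epsilon$. Also, $1-u_-\ge u_+-1.3\epsilon>0$. Since the trials are independent and identically distributed,
$$
\mathrm E[z^{T_k}]=\frac{u_+}{1-u_-}\le\frac{u_+}{u_+-1.3\epsilon}\le\frac8{6.7}<\frac65 .
$$
Each trial makes at most one direct draw, so $N_n\le T_0$. Fatou's lemma completes the proof. ∎

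*Proof of the second part of Theorem 1.* For the upper bound, we split the time interval, as in Hofert (2011). Let $m=\max\{1,\lceil\Delta\rceil\}$ and concatenate $m$ independent runs of $\mathrm{Tilt}(\lambda,t/m)$ with $A=16e^{\Delta/m}$. Since $e^x\le1+(e-1)x$ on $[0,1]$ and $m\le1+\Delta$,
$$
\mathrm E[N]\le4me^{\Delta/m}\le4m+4(e-1)\Delta\le4+4e\Delta .
$$

For the lower bound, take any exact splicing algorithm. Clearly $N\ge1$. Set $Z_i=e^{\lambda X_i-s_i\psi(\lambda)}$, which has conditional mean 1 given the past. Since $\log x\le x/e$ for $x>0$,
$$
\lambda Y-t\psi(\lambda)=\sum_{i\in I}\log Z_i\le\frac1e\sum_{i=1}^NZ_i .
$$
Taking expectations gives $t(\lambda\psi'(\lambda)-\psi(\lambda))\le\mathrm E[N]/e$. By Lemma 1, the left side is at least $\Delta/2$. ∎

Note that the lower bound uses only the law of $Y$, so it holds even if we do not require the whole path to be exact.

### 2.2 Results for Processes with Positive Jumps

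The following result completes the proof of Theorem 1.

**Theorem 3.** *If $\nu((0,\infty))>0$, then every exact splicing algorithm has $\mathrm E[N]=\infty$.*

The idea is that the target has more tight clusters of positive jumps than $L$ does. The algorithm cannot see where the jumps lie in a segment, so it cannot build enough clusters at the junctions. They must therefore lie inside single segments, where they are too rare.

*Proof.* Assume that $\mathrm E[N]<\infty$. Choose $h>0$ with $\rho=\nu((h,\infty))>0$, and call a jump *large* if it exceeds $h$. Under the target, large jumps arrive at rate
$$
r=\int_{(h,\infty)}e^{\lambda x}\nu(\mathrm dx)\in(\rho,\infty).
$$
Let $J_i$ be the number of large jumps of $\omega_i$. Given the past, it is Poisson with mean $\rho s_i$. Hence, for $k\ge1$,
$$
\mathrm E\Big[\sum_{i=1}^N(J_i)_k\,s_i^{-k}\Big]=\rho^k\,\mathrm E[N]<\infty. \tag{1}
$$
Since $s_i\le t$ for $i\in I$, it follows that
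$$
b_k:=\mathrm E\Big[\sum_{i\in I}(J_i)_k\,s_i^{1-k}\Big]\le t\rho^k\,\mathrm E[N]. \tag{2}
$$
We will show that $b_k\ge tr^k$ for all $k$. This gives $\mathrm E[N]\ge(r/\rho)^k$ for all $k$, which is a contradiction.

By the Lévy–Itô decomposition, we may place the large jumps of $\omega_i$ at the times $s_iU_{i,1},\dots,s_iU_{i,J_i}$, where the $U_{i,j}\sim U(0,1)$ are independent of each other and of all other randomness used. The increments do not depend on the $U_{i,j}$, and so neither do the decisions of the algorithm. Let $\mathcal G$ be the $\sigma$-algebra generated by $N$, $I$, and $(s_i,J_i)_{i\le N}$.

Identify the endpoints of $[0,t]$ to form a circle. The chosen segments divide it into arcs with lengths $s_i$, $i\in I$. Let $\Pi$ be the point process of the times of the large jumps in the output. By exactness, $\Pi$ is a Poisson process with rate $r$ on the circle, and in particular $b_1=tr$. On the other hand, given $\mathcal G$, it consists of $J_i$ independent uniform points on arc $i$, independently for each $i\in I$.

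Fix $k\ge1$ and $\delta\in(0,t/2)$. For $\zeta\in(0,t/2)$ and $u$ on the circle, set
$$
W_\zeta(u)=\zeta^{-k}\,\big(\Pi(u-\zeta,u)\big)_k\;1_{\{\Pi(u,u+\delta)=0\}},
$$
where $\Pi(a,b)$ is the number of points in the arc $(a,b)$. Since $\Pi$ is Poisson,
$$
\mathrm E\Big[\int W_\zeta(u)\,\mathrm du\Big]=tr^ke^{-r\delta}. \tag{3}
$$

Now condition on $\mathcal G$. Let $q_i(\delta)$ be the conditional probability that some point from another arc lies within distance $\delta$ after the right end of arc $i$. We have $q_i(\delta)\le\min\{1,\delta\sum_{j\in I}J_j/s_j\}$, which tends to 0 as $\delta\downarrow 0$.

Take $u$ in the interior of arc $i$, and take $\zeta$ so small that $(u-\zeta,u)$ lies in this arc. Each of the $(J_i)_k$ ordered $k$-tuples of its points falls in $(u-\zeta,u)$ with probability $(\zeta/s_i)^k$. Given that it does, each of the other $J_i-k$ points of the arc falls in $(u,u+\delta)$ with probability at most $\delta/s_i$. A point from another arc can fall there only if $u$ is within $\delta$ of the right end of arc $i$, and then the probability that one does is at most $q_i(\delta)$. By the union bound,
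$$
\mathrm E[W_\zeta(u)\mid\mathcal G]\ge\frac{(J_i)_k}{s_i^k}\Big(1-\frac{(J_i-k)\delta}{s_i}-q_i(\delta)\,1_{\{u\text{ is within }\delta\text{ of the right end}\}}\Big).
$$
Since $W_\zeta\ge0$, we can let $\zeta\downarrow0$ in (3) and apply Fatou's lemma. Integrating the last bound over each arc gives
$$
tr^ke^{-r\delta}\ge b_k-\delta b_{k+1}-\delta\,\mathrm E\Big[\sum_{i\in I}(J_i)_k\,s_i^{-k}q_i(\delta)\Big],
$$
where all terms are finite by (1) and (2). By (1) and dominated convergence, the last expectation tends to 0 as $\delta\downarrow0$. Thus, if $b_k\ge tr^k$, then
$$
b_{k+1}\ge\lim_{\delta\downarrow0}tr^k\,\frac{1-e^{-r\delta}}\delta=tr^{k+1}.
$$
This completes the induction. ∎

**Remark 2.** Theorem 3 concerns the whole path, and it can fail for the terminal value alone. For a Poisson process, first sample the desired count $k$. If $k\ge1$, draw segments of duration $t/k$ until $k$ of them have increment 1. If $k=0$, draw segments of duration $t$ until one has increment 0. The expected cost is finite and the sum has the right law, but the jump times do not.

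## 3 Simulation Algorithms

Fix $\alpha\in[1,2)$ and $\sigma,\ell>0$. Let $L$ be the fully left-skewed stable process with
$$
\psi(\theta)=\begin{cases}\kappa(\sigma\theta)^\alpha,\quad \kappa=1/|\cos(\pi\alpha/2)|,&\text{if }\alpha\in(1,2)\\[2pt] \frac2\pi\sigma\theta\log\theta&\text{if }\alpha=1\end{cases}.
$$
Under $Q_{1/\ell,1}$, the terminal value has the distribution denoted $\mathrm{TS}_-(\alpha,\ell,\sigma)$ in Grabchak (2026). We can simulate $L_1$ by the method of Chambers, Mallows, and Stuck (1976). An increment of duration $s$ is then $s^{1/\alpha}L_1$ if $\alpha>1$, and $sL_1-\frac2\pi\sigma s\log s$ if $\alpha=1$. In both cases, $D(\theta)=d_\alpha(\sigma\theta)^\alpha$, where
$$
d_\alpha=\kappa(2^\alpha-2)\ \text{ for }\alpha>1\quad\text{and}\quad d_1=\frac4\pi\log2 .
$$
For $\beta=\alpha-1\in(0,1)$, we have $\beta\le1/\kappa=\sin(\pi\beta/2)\le\pi\beta/2$ and $\beta\log2\le2^\beta-1\le\beta$. Hence $d_1\le d_\alpha\le2$.

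When the tempering is strong, we split the time interval. When it is weak, we use Lemma 2 with a small value of $w$.

> **Algorithm 2.** Simulation from $\mathrm{TS}_-(\alpha,\ell,\sigma)$, $\alpha\in[1,2)$. Set $w=\sigma/\ell$.
>
> **if** $w\ge1$:
> 1. **set** $\Delta=d_\alpha w^\alpha$ and $m=\lceil\Delta\rceil$.
> 2. **return** the sum of $m$ independent calls to $\mathrm{Tilt}(1/\ell,1/m)$, run with $A=16e^{\Delta/m}$.
>
> **if** $w<1$:
> 1. **set** $A_0=4e^{d_\alpha}$. With probability $w/(w+(1-w)A_0)$, **set** $X=\mathrm{Tilt}(1/\sigma,1)$, run with $A=16e^{d_\alpha}$. Otherwise, **draw** $X$ from the law of $L_1$.
> 2. **set** $R=A_0^{-1}e^{X/\sigma-\psi(1/\sigma)}$ and **simulate** $U\sim U(0,1)$.
> 3. **if** $U\le R^w/(1-w+wR)$ **return** $X$, **else goto** Step 1.

**Corollary 1.** *For every $\alpha\in[1,2)$ and $\sigma,\ell>0$, Algorithm 2 simulates exactly from $\mathrm{TS}_-(\alpha,\ell,\sigma)$. With $w=\sigma/\ell$, the number of stable draws satisfies*
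$$
\mathrm E[N]\le\begin{cases}4+22w^\alpha&\text{if }w\ge1\\ (30/w)^w&\text{if }w<1\end{cases}.
$$
*Every exact splicing algorithm for this target has $\mathrm E[N]\ge\max\{1,w^\alpha\}$.*

*Proof.* The case $w\ge1$ and the lower bound follow from Theorem 1 and its proof, since $4ed_\alpha\le22$ and $ed_\alpha/2\ge1$.

For $w<1$, apply Lemma 2 with $\theta=1/\ell$, $\eta=1/\sigma$, $s=1$, and $A_0$ in place of $A$. By Theorem 2, a proposal from $Q_{\eta,1}$ costs at most $A_0$ draws on average. Wald's identity gives
$$
\mathrm E[N]\le(1-w)G+wG=G=A_0^w\,e^{w\psi(1/\sigma)-\psi(1/\ell)}. \tag{4}
$$
The last exponent equals $\kappa w(1-w^{\beta})$ if $\alpha>1$, and $\frac2\pi w\log(1/w)$ if $\alpha=1$. Both are at most $w\log(1/w)$, since $1-w^\beta\le\beta\log(1/w)$ and $\kappa\beta\le1$. Finally, $A_0\le4e^2<30$. ∎

## 4 Numerical Comparison

Table 1 compares our bounds with the expected numbers of iterations $K$ reported in Table 1 of Grabchak (2026). Our entries are evaluations of $4e^{d_\alpha}$ for $\ell=1$, and of (4) for $\ell>1$, rounded up. They are proven bounds and not simulation results. We have not made timing comparisons.

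| $\alpha$ | $\ell=1$ | $\ell=2$ | $\ell=5$ | $\ell=100$ |
|---|---|---|---|---|
| 1 | 9.67 (5.23) | 3.88 (4.08) | 1.94 (3.85) | 1.06 |
| 1.1 | 10.02 (8.13) | 3.92 (8.01) | 1.92 (8.66) | 1.05 |
| 1.5 | 12.91 (5.21) | 4.42 (3.19) | 1.96 (3.00) | 1.04 |
| 1.9 | 23.11 (6.02) | 6.08 (2.86) | 2.19 (2.33) | 1.05 |

*Table 1: Upper bounds on the expected number of stable draws, with $K$ in parentheses. Here $\sigma=1$. The entries for $\ell=1$ refer to a single call to Algorithm 1.*

For moderate $\ell$, neither set of values dominates the other. The methods differ at the edges of the parameter range. In Grabchak (2026), $K$ is at least the constant $C_2$ of his Theorems 1 and 2. Whatever the tuning, $C_2$ is at least an absolute constant times $(\ell/(\alpha-1))^{1-\alpha/2}$ for $\alpha>1$, and times $\sqrt\ell$ for $\alpha=1$. Thus, $K$ diverges as $\alpha\downarrow1$ and as $\ell\to\infty$.

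Our bounds are uniform in $\alpha$, and they tend to 1 as $\ell/\sigma\to\infty$. This is the regime that arises when a TS process is simulated on a fine time grid.

## 5 Refinement

Unlike Brix's algorithm, Algorithm 1 uses the values of $\psi$. We now show that bounds are enough.

**Theorem 4.** *Fix $\lambda,t,H>0$. There is a splicing algorithm, depending only on $\lambda$, $t$, and $H$, that is exact for every Lévy process without positive jumps satisfying $t|\psi(\lambda)|\le H$ and $\Delta\le2H$. For every such process, $\mathrm E[N]\le1800\lceil3H\rceil$.*

We have not tried to optimize the constant. The proof uses the following Bernoulli factory, which is Theorem 1 in Huber (2016). Given $C>1$ and $\delta\in(0,1)$, and a coin whose unknown probability $q$ of heads satisfies $Cq\le1-\delta$, one can simulate a coin with probability $Cq$ of heads using at most $9.5\,C/\delta$ flips on average.

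*Proof.* Let $m=\lceil3H\rceil$, $\theta_k=2^k\lambda$, $t_k=4^{-k}t/m$, and $M_k=e^{t_k\psi(\theta_k)}$. By Lemma 1, $0\le t_kD(\theta_k)\le2/3$. We also have $|\log M_0|\le1/3$ and
$$
\log M_{k+1}=\tfrac12\log M_k+\tfrac14t_kD(\theta_k).
$$
By induction, $|\log M_k|\le1/3$, and hence $M_k<3/2$, for all $k$.

Set $A=10^5$, $\epsilon=1/(1+A)$, and $c=(1-\epsilon)/(2\sqrt A)$. Let $\mu_k$ be the law of an output that is a sample from $Q_{\theta_k,t_k}$ with probability $cM_k$, and is the symbol "failure" otherwise. Define $\mathcal A_k$ as follows.

1. With probability $1-\epsilon$, draw $\omega\sim P_{t_k}$ and go to Step 3.
2. Otherwise, regard the success of a call to $\mathcal A_{k+1}$ as heads. Use the factory with $C=1/(2c)$ and $\delta=1/4$ to flip four coins. If any is tails, return failure. If all are heads, call $\mathcal A_{k+1}$ until four new successes occur, and let $\omega$ be their concatenation.
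3. Set $R=e^{2\theta_k\omega(t_k)}/(16A)$. Return $\omega$ with probability $2\sqrt R/(1+R)$, and return failure otherwise.

Suppose that the calls are answered by independent samples from $\mu_{k+1}$. Each factory coin then has probability $M_{k+1}/2\le3/4$ of heads. The concatenation in Step 2 has density $e^{2\theta_k\omega(t_k)}/M_{k+1}^4$ with respect to $P_{t_k}$, so the unknown constant $M_{k+1}^4$ cancels. The segment that reaches Step 3 therefore has subprobability density
$$
1-\epsilon+\frac\epsilon{16}e^{2\theta_k\omega(t_k)}=(1-\epsilon)(1+R).
$$
The returned part has density $2(1-\epsilon)\sqrt R=ce^{\theta_k\omega(t_k)}$, so the output law is $\mu_k$.

The procedure makes at most one draw of its own, and its expected number of calls is at most
$$
\epsilon\Big(4\cdot\frac{19}c+\frac{M_{k+1}^4}{16}\cdot\frac4{cM_{k+1}}\Big)\le\frac{77\epsilon}c=\frac{154}{\sqrt A}<\frac12 .
$$
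By Lemma 3, $\mathcal A_0$ has output law $\mu_0$ and uses at most two draws on average. We call it until $m$ successes occur and concatenate them. The result has law $Q_{\lambda,t}$, and $\mathrm E[N]\le2m/(cM_0)\le1800m$. ∎

For the stable process with $\alpha\in(1,2)$ and unknown scale $\sigma\le S$, we can take $H=\kappa(S/\ell)^\alpha$. Some bound on $\sigma$ is necessary, even for procedures that do not splice. The argument adapts the polynomial lower bound of Keane and O'Brien (1994).

**Proposition 1.** *Fix $\alpha\in(1,2)$ and $\ell,S>0$. Consider a randomized procedure that is not told $\sigma$, reads independent copies of $L_1$, and halts almost surely after $N$ of them. If its output $Y$ has law $\mathrm{TS}_-(\alpha,\ell,\sigma)$ for every $\sigma\le S$, then*
$$
\mathrm E_\sigma[N]\ge\frac{S^\alpha-\alpha\sigma^\alpha}{\pi\ell^\alpha\log(S/\sigma)},\qquad0<\sigma<S .
$$
*No such procedure is correct for all $\sigma>0$.*

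*Proof.* Let $p=\alpha/(\alpha-1)$ and let $f_\sigma$ be the density of $L_1$. By Theorem 3.3 in Nolan (2020) and scaling, for $x\ne0$,
$$
f_\sigma(x)=\frac p\pi\,\sigma^{-p}|x|^{p-1}\int V(\varphi)e^{-(|x|/\sigma)^pV(\varphi)}\,\mathrm d\varphi ,
$$
where $V\ge0$ does not depend on $\sigma$ or $x$, and the range of integration depends only on $\alpha$ and the sign of $x$. Thus, $f_S\ge(\sigma/S)^pf_\sigma$. On the event $\{N=n\}$, the output is a function of the first $n$ draws and the auxiliary randomness. Summing over $n$ gives
$$
\mathrm E_\sigma\left[(\sigma/S)^{pN}e^{-Y/\ell}\right]\le\mathrm E_S\left[e^{-Y/\ell}\right]=e^{-\kappa(S/\ell)^\alpha}. \tag{5}
$$
We have $\mathrm E_\sigma[Y]/\ell=\alpha\kappa(\sigma/\ell)^\alpha$. By Jensen's inequality,
$$
p\log(S/\sigma)\,\mathrm E_\sigma[N]\ge\kappa\ell^{-\alpha}(S^\alpha-\alpha\sigma^\alpha).
$$
Since $\kappa/p\ge2/(\pi\alpha)\ge1/\pi$, the first claim follows.

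If the procedure were correct for all scales, then (5) would give
$$
\mathrm P_\sigma(N\le n,\,Y\le y)\le(S/\sigma)^{pn}e^{y/\ell-\kappa(S/\ell)^\alpha}
$$
for all $n$, $y$, and $S>\sigma$. The right side tends to 0 as $S\to\infty$, which contradicts almost sure halting. ∎

Taking $\sigma=S/2$ gives $\mathrm E_\sigma[N]\ge(S/\ell)^\alpha/5$. Hence, for fixed $\alpha\in(1,2)$ and large $S/\ell$, the worst-case expected cost in Theorem 4 is of the best possible order among all procedures that know only $\sigma\le S$.

## 6 Extensions and Conclusions

We have shown that simulating a TS law from the underlying stable law remains possible for $\alpha\ge1$, provided that the output may be a sum of draws. Since our algorithms splice whole segments, they also give more than terminal values. If the generator for $L$ returns the supremum or the time integral of each segment along with its increment, then we obtain the exact joint law of these quantities under the Esscher transform.

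The constructions in Theorems 2 and 4 look at a segment only through one real number. They therefore apply without change to a Lévy process in $\mathbb R^d$ tilted by $e^{\langle\lambda,x\rangle}$, provided that $\langle\lambda,L\rangle$ has no positive jumps. Fully right-skewed and classical TS distributions are obtained from Algorithm 2 by changing signs and adding independent outputs.

The lower bounds in Theorem 1 and Corollary 1 concern splicing algorithms only. They do not restrict methods that use the form of the density, such as that of Devroye (2009) for $\alpha<1$. We leave open whether Theorem 3 remains true when the algorithm can inspect entire segments, and whether a bound on $\sigma$ is needed when $\alpha=1$.
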